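# On Counting the Training Data From Samples of a Bayesian Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who holds samples from a Bayesian posterior can fit weighted pseudo-data to them, and the total weight estimates the number $N$ of training records. This paper asks how many samples are needed to get $N$ right. For every canonical regression model for binary or count data, no polynomial number of samples gives even a consistent estimate when the covariate density is unknown. The exact count takes $\exp((1+o(1))\log^2N/\log\log N)$ samples in Poisson regression and $\exp(\Theta(\log^{3/2}N/\sqrt{\log\log N}))$ samples in logistic regression. Score matching attains both rates. The same rates, up to constants in the exponent, decide when an adversary who knows the data distribution can detect one added record.

## 1 Introduction

Bayesian analyses are routinely published as model code together with a file of posterior samples. Wynne (2025) showed that such a release can be attacked by score matching, and identified the features of the training data that the exact posterior determines. A distinctive part of that formulation is that the target is the *un-normalised* empirical measure. Its mass, the number $N$ of records, is unknown to the adversary. It is also the first quantity recovered in that paper's linear regression experiment.

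Counting looks like the easiest possible attack. In the Gaussian mean model the posterior variance is $1/(N+1)$, so order $\varepsilon^{-2}$ samples give $N$ to relative error $\varepsilon$. Now suppose the model is logistic regression. A record with success probability $p$ adds $p(1-p)$ to the precision of the intercept, so many predictable records look like a few uncertain ones. The adversary must separate these cases using finer details of the shape of the posterior, and those details fade as $N$ grows. How many samples does it take to count the training set?

This paper answers the question for a fixed number of covariates. The main contributions are the following.

- A proof that, in every canonical regression model for binary or count data, the relative error cannot tend to zero with polynomially many samples.
- The sample complexity at every vanishing accuracy for logistic and Poisson regression. The least number $T^*$ of samples giving the exact count satisfies

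$$\text{Poisson: }\ \log T^*\sim\frac{\log^2N}{\log\log N},\qquad\text{logistic: }\ \sqrt2-o(1)\le\frac{\log T^*\sqrt{\log\log N}}{\log^{3/2}N}\le2\sqrt2+o(1).$$

- A finite-sample analysis showing that the score matching attack attains the upper bounds without knowing the data distribution.
- A consequence for individuals. To detect an added record among others that are unknown, counting is optimal up to a constant in the exponent.

Section 2 fixes the threat model. Section 3 shows which features of the data $T$ samples reveal and which they hide. Section 4 derives the rates for logistic and Poisson regression, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

### 1.1 Existing Work

The closest work is Wynne (2025). Its characterisation concerns the exact Fisher divergence and does not address the number of samples. Thresholds for reconstructing records have since been obtained for random feature models (Iurada et al., 2025) and under differential privacy (Cairney-Leeming et al., 2026), with the size of the data set treated as known. Recovering that size from fine-tuned network weights was studied empirically by Salama et al. (2024). I know of no earlier sample complexity bounds for this task.

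The privacy of posterior sampling is usually analysed through differential privacy and its Rényi variants (Wang et al., 2015; Dimitrakakis et al., 2017; Zhou and Liu, 2026). There the adversary knows all other records. One record moves the posterior mean by order $1/N$ against a spread of order $N^{-1/2}$, so such guarantees run out at order $N$ samples. Corollary 4.5 instead treats the other records as random, as in noiseless privacy (Bhaskar et al., 2011), and reaches superpolynomially many samples.

Several tools are borrowed. Pairing best approximation with moment matching goes back to Lepski et al. (1999) and was used for support size estimation by Wu and Yang (2019). Smoothing a sum by splitting off a regular component and integrating by parts follows Bally and Caramellino (2016). The estimates for exponential polynomials come from transcendence theory (Hermite, 1873; Tijdeman, 1971). The scale $K^2\log K$ in Section 4 also appears in the work of Coman and Poletsky (2003) on polynomials in $(z,e^z)$.

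### 1.2 Preliminaries

**General notation:** Limits are taken as $n\to\infty$, where $n$ is the scale of the data set size. The number $\eta\in(0,1)$ is fixed and arbitrarily small. Positive constants $c,C$ depend only on the model and its true parameter, and may change between lines. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $Q=[0,1]^d$, and $\mathrm{TV}$ is total variation distance.

**Bayesian model notation:** A record is $\mathbf x=(s,y)$ with $s\in Q$ and $y\in\{0,1,2,\dots\}$. Put $x=(1,s)$. A *count model* has likelihood
$$l(\theta,\mathbf x)=q_y\exp\big(y\langle\theta,x\rangle-A(\langle\theta,x\rangle)\big),\qquad A(t)=\log\sum_yq_ye^{yt},$$
where $q_y\ge0$, $q_0,q_1>0$ and $A$ is finite on $\mathbb R$. Logistic regression has $A'(t)=\sigma(t)=e^t/(1+e^t)$, and Poisson regression has $A(t)=e^t$.

The prior is standard Gaussian on $\mathbb R^{d+1}$. The posterior given data $\mathbf X$ is $\pi_{\mathbf X}$. The posterior given pseudo-records $\mathbf Z=\{\mathbf z_m\}$, with likelihoods raised to powers $w_m$, is $\pi_{w,\mathbf Z}$.

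The true parameter $\theta_0$ is fixed and has at least one non-zero slope. As a function on $Q$, $t$ means $\langle\theta_0,x\rangle$. Its range is an interval $I$.

**Feature spaces:** The derivatives of the log-likelihood in $\theta$ are
$$\nabla\log l(\theta_0,\mathbf x)=(y-A'(t))x,\qquad\partial^\alpha\log l(\theta_0,\mathbf x)=-x^\alpha A^{(|\alpha|)}(t)\quad(|\alpha|\ge2).\tag{1}$$
Since $x$ starts with a one, the $x^\alpha$ with $|\alpha|=k$ are all the monomials in $s$ of degree at most $k$. Define
$$V_K=\operatorname{span}\{x^\alpha A^{(|\alpha|)}(t):1\le|\alpha|\le K\},\qquad e_K=\min_{v\in V_K}\|1-v\|_2.$$
Each $v\in V_K$ is real analytic on $\mathbb R^d$. It tends to zero along a ray on which $t\to-\infty$, because $A^{(k)}(t)=O(e^t)$ there for $k\ge1$. Hence $1\notin V_K$, and $0<e_K\le1$.

Let $\chi(s)=\prod_is_i(1-s_i)$ and $\|f\|_\chi^2=\int_Q\chi|\nabla f|^2$. This is a norm on $V_K$. Let $B_K$ be the least number $B\ge\max(2,\dim V_K)$ such that
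$$\|f\|_\infty\le B\|f\|_2,\qquad\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\le B\|f\|_\chi\qquad\text{for all }f\in\mathbb R+V_K.$$
It is finite because the space is finite dimensional.

**Regular data:** Call a data set *regular* if its size lies in $[n,2n]$ and
$$\sum_ix_ix_i^\top\succeq\frac n4\int_Qxx^\top ds,\qquad\Big|\sum_i(y_i-A'(t_i))x_i\Big|\le\sqrt{n\log n}.$$
Write $\theta=\theta_0+u/\sqrt n$ and $R=\log^2n$. The posterior density of $u$ is proportional to $e^{-U(u)}$, normalised so that $U(0)=0$.

**Lemma 1.1.** *For large $n$ the following hold.*

*(a) For regular data, the posterior density of $u$ is at least $n^{-C}$ when $|u|\le1$ and at most $e^{-cR|u|}$ when $|u|\ge R$.*

*(b) Let $\nu$ be a signed measure on $Q$ with $|\nu|(Q)\le W$. On $|u|\le R$, the remainder after the degree $k$ Taylor polynomial of $u\mapsto\int A(t+\langle u,x\rangle/\sqrt n)\,d\nu$ is at most $W(CR/\sqrt n)^{k+1}$. The same bound holds for its first two derivatives.*

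*Proof.* The function $U$ is convex, $|\nabla U(0)|\le C\sqrt{\log n}$, and the eigenvalues of $\nabla^2U$ lie in $[c,C]$ on $|u|\le\sqrt n$. Therefore
$$U(u)\ge c|u|\min(|u|,\sqrt n)-C|u|\sqrt{\log n},$$
while $U\le C\sqrt{\log n}$ on the unit ball. So $\int e^{-U}$ lies in $[n^{-C},n^C]$, and (a) follows.

The function in (b) is holomorphic and bounded by $CW$ on a complex ball of radius $c\sqrt n$. Cauchy's estimates give the claim. ∎

In particular, if $\log T\le\log^2n$, then $T$ samples all satisfy $|u|\le R$ with probability $1-o(1)$.

## 2 Threat Model and Adversary Goal

### 2.1 Threat Model

The adversary knows the likelihood, the prior and $Q$, and receives $T$ independent samples $\theta_1,\dots,\theta_T$ from $\pi_{\mathbf X}$.

The $N$ records are independent. Covariates have a density $\rho$ in the class $\mathcal D$ of densities with $1/2\le\rho\le2$, and labels follow the model at $\theta_0$. As in Wynne (2025), neither $N$ nor $\rho$ is disclosed.

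By Chebyshev's inequality the data are regular with probability $1-o(1)$, uniformly over $N\in[n,2n]$ and $\rho\in\mathcal D$. This remains true for $n$ random records with one fixed record appended.

### 2.2 Adversary Goal

**Definition 2.1.** $T^*(n,\varepsilon)$ is the least $T$ for which some estimator $\widehat N(\theta_1,\dots,\theta_T)$ satisfies
$$\mathbb P\big(|\widehat N-N|\le\varepsilon N\big)\ge2/3\qquad\text{for all }N\in[n,2n]\text{ and }\rho\in\mathcal D.$$

Accuracy $\varepsilon=1/(5n)$ is equivalent to exact counting, after rounding. The lower bounds below allow the estimator to know $n$ and $\theta_0$. The attack uses neither.

## 3 Recovering the Training Set Size from Bayesian Posteriors

The two halves of this section make one statement precise: about $n^K$ samples reveal the first $K$ derivatives of the log-likelihood, and nothing more.

### 3.1 Recovering Features from Finitely Many Samples

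The attack of Wynne (2025) minimises the score matching objective of Hyvärinen (2005),
$$J(w,\mathbf Z)=\frac1T\sum_{i=1}^T\Big(\operatorname{Tr}\nabla^2\log\pi_{w,\mathbf Z}(\theta_i)+\tfrac12|\nabla\log\pi_{w,\mathbf Z}(\theta_i)|^2\Big).$$

**Definition 3.1.** A *fit* is a finite collection of pseudo-records, with covariates in $Q$ and weights $w_m\ge0$, such that $J(w,\mathbf Z)\le J(\mathbf 1,\mathbf X)+1/T$.

The true data are among the candidates. So any candidate within $1/T$ of the infimum of $J$ is a fit.

**Theorem 3.2.** *Suppose $A''(t)\le Ce^{C|t|}$ on $\mathbb R$. Let $K\to\infty$ and $(1+\eta)K\log n\le\log T\le\log^2n$. For regular data, with probability $1-o(1)$ over the samples, every fit satisfies*
$$\big|\partial^\alpha(\log\pi_{w,\mathbf Z}-\log\pi_{\mathbf X})(\theta_0)\big|\le Wn^{-\eta K/3}\qquad(1\le|\alpha|\le K),$$
*where $W=N+\sum_mw_m$.*

*Proof.* Write $a\lesssim b$ for $a\le T^{o(1)}b$, and put $k=\lceil3\log T/\log n\rceil\ge K$. Then $n^C\lesssim1$, because $K\to\infty$. Also $k!\lesssim1$ and $(CR)^{Ck}\lesssim1$.

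Let $G=\log\pi_{w,\mathbf Z}-\log\pi_{\mathbf X}$, as a function of $u$. Let $\widehat{\mathbb E}$ denote the average over the samples, and set $\mathcal Lf=\operatorname{Tr}\nabla^2f-\langle\nabla U,\nabla f\rangle$. Expanding $J$ shows that every fit satisfies
$$\widehat{\mathbb E}\big[\mathcal LG+\tfrac12|\nabla G|^2\big]\le1/T.\tag{2}$$

For a polynomial $p$ of degree at most $k$, let $\|p\|$ be the Euclidean norm of its non-constant coefficients. Under the posterior, integration by parts gives $\mathbb E\mathcal Lp=0$. Expansion in Legendre polynomials on a cube inside the unit ball gives $\|p\|^2\le C^k\int_{|u|\le1}|\nabla p|^2$. By Lemma 1.1(a), it follows that $\|p\|^2\lesssim\mathbb E|\nabla p|^2$.

Next, $|\nabla U(u)|\le C\sqrt{\log n}+C|u|e^{C|u|/\sqrt n}$. For monomials $f,f'$ of degree at most $k$, Lemma 1.1(a) therefore bounds the second moments of $\mathcal Lf$ and $\langle\nabla f,\nabla f'\rangle$ by $(CR)^{Ck}$. There are at most $(k+1)^{d+1}$ such monomials. Chebyshev's inequality and a union bound show that, with probability $1-o(1)$,
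$$|\widehat{\mathbb E}\mathcal Lp|\lesssim\|p\|/\sqrt T,\qquad\|p\|^2\lesssim\widehat{\mathbb E}|\nabla p|^2\qquad\text{for all such }p.\tag{3}$$
We may also assume that all samples lie in $|u|\le R$, where $|\nabla U|\le CR$. None of these events depends on the fit.

Now let $p$ be the degree $k$ Taylor polynomial of $G$. The labels affect only its affine part. By Lemma 1.1(b), the first two derivatives of $G-p$ are at most $W/T$ on $|u|\le R$. Using $|\nabla G|^2\ge\frac12|\nabla p|^2-|\nabla(G-p)|^2$ in (2), and then (3), gives
$$\|p\|^2\lesssim\|p\|/\sqrt T+W^2/T.$$
Hence $\|p\|\lesssim W/\sqrt T$. The derivative $\partial^\alpha$ in $\theta$ equals $\alpha!\,n^{|\alpha|/2}$ times a coefficient of $p$. It is thus at most $Wn^{K/2}T^{-1/2+o(1)}\le Wn^{-\eta K/3}$. ∎

### 3.2 Characterisation of What Stays Hidden

An example shows how derivatives turn into a count.

**Example 3.3 (Logistic regression).** By (1), the Hessian of the log-likelihood determines $\sum_i\sigma'(t_i)$ and $\sum_it_i^2\sigma'(t_i)$. Since
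$$(4+t^2)\sigma'(t)=1-t^4/48+O(t^6),$$
the posterior curvature already gives an approximate count. Its bias depends on the unknown covariate density and does not shrink with $N$.

The example suggests that the obstacle is the error $e_K$ in approximating the constant function. To prove this for all estimators, choose a $\|\cdot\|_\chi$-orthonormal basis $\varphi=(\varphi_1,\varphi_2,\dots)$ of $V_K$ and set
$$\Phi(s,y)=(y,\ ys,\ \varphi(s)),\qquad S(\mathbf X)=\sum_i\Phi(\mathbf x_i).$$
By (1), $S(\mathbf X)$ determines the derivatives of the log-likelihood at $\theta_0$ of orders $1$ to $K$.

Call a random record *plain* if it is uniform on $Q\times\{0,1\}$. The following lemma is proved in Appendix A.

**Lemma 3.4.** *Let $S_k$ be the sum of $\Phi$ over $k$ independent plain records. If the first coordinate of the vector $\Delta$ is an integer, then*
$$\mathrm{TV}(S_k,S_k+\Delta)\le B_K^C(1+|\Delta|)/\sqrt k.$$

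**Theorem 3.5.** *Consider any count model. Let $2\le K\le\log n$ and $\log T\le(1-\eta)(K-1)\log n$.*

*(a) Let $j\ge1$ be an integer with $\delta:=2jB_K/(ne_K)\le1/2$. There is $\rho'\in\mathcal D$ such that the laws of the $T$ samples under $(N,\rho)=(n,1)$ and under $(n+j,\rho')$ are within $B_K^C\sqrt\delta+o(1)$ in total variation.*

*(b) For every $\rho\in\mathcal D$, appending a fixed record $\mathbf x^*$ to $n$ random records changes the law of the $T$ samples by at most $B_K^C/(e_K\sqrt n)+o(1)$ in total variation.*

*Proof.* First suppose that $\mathbf X,\mathbf X'$ are regular and $S(\mathbf X)=S(\mathbf X')$. By Lemma 1.1(b), the difference of their log-posteriors on $|u|\le R$ is within
$$\xi=4n(CR/\sqrt n)^{K+1}$$
of a constant. Conditioned on this ball, the posteriors are at Kullback–Leibler divergence $O(\xi^2)$. Moreover,
$$\log(T\xi^2)\le-\eta(K-1)\log n+O(K\log\log n)\to-\infty.$$
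By Pinsker's inequality and Lemma 1.1(a), the two sets of $T$ samples are $o(1)$ apart in total variation. By maximal coupling, it therefore suffices in both parts to bound $\mathrm{TV}(S(\mathbf X),S(\mathbf X'))$.

For (a), let $F$ be the function $1$ minus its $L^2$ projection onto $V_K$, and put $h=F/e_K^2$. Then $\int h=1$, $h\perp V_K$ and $\|h\|_\infty\le B_K/e_K$. Define
$$\rho'=\frac{n+jh}{n+j}.$$
This is a density with $\|\rho'-1\|_\infty\le\delta$, so $\rho'\in\mathcal D$. Every coordinate of $\mathbb E[\Phi\mid s]$ lies in $V_K$, and $(n+j)\rho'-n=jh$. Hence $S(\mathbf X)$ and $S(\mathbf X')$ have the same mean.

Couple the first $n$ records of the two data sets maximally and independently, and draw the last $j$ records of $\mathbf X'$ independently of these. Put $\Delta=S(\mathbf X')-S(\mathbf X)$. Each pair differs with probability at most $\delta$. Given that it differs, each label still follows the model conditionally on its covariate, and so has bounded second moment. Each $\varphi_i$ has oscillation at most $\sqrt d\,B_K$. Since $\mathbb E\Delta=0$, summing variances gives
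$$\mathbb E|\Delta|^2\le CB_K^3(\delta n+j)\le CB_K^3\delta n.$$

The common part of the two record laws dominates $\kappa$ times the plain law, for a constant $\kappa>0$. We may thus arrange that, with probability $\kappa$, a pair consists of two copies of one plain record. With probability $1-o(1)$ there are $k\ge\kappa n/2$ such pairs.

Condition on their positions and on all other records. This fixes $\Delta$. The two statistics are then translates of $S_k$ that differ by $\Delta$. Lemma 3.4, averaged over the conditioning, gives the bound $B_K^C(n^{-1/2}+\sqrt\delta)+o(1)$. Since $\delta\ge1/n$, this proves (a).

For (b), split off plain records in the same way, now with $\Delta=\Phi(\mathbf x^*)$. If $\bar\varphi_i$ is the mean of $\varphi_i$ over $Q$, then
$$|\bar\varphi_i|\,e_K\le\|\bar\varphi_i-\varphi_i\|_2\le\sqrt d\,B_K.$$
Hence $|\Delta|\le B_K^C/e_K+Cy^*$, and Lemma 3.4 gives the claim. ∎

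**Corollary 3.6.** *Let $\varepsilon\ge1/(5n)$ and $2\le K\le\log n$. Suppose $\varepsilon B_K^C/e_K\to0$ for every fixed $C$. Then, for large $n$,*
$$\log T^*(n,\varepsilon)>(1-\eta)(K-1)\log n.$$
*In particular, in every count model, $T^*(n,\varepsilon)$ grows faster than every power of $n$ whenever $\varepsilon\to0$.*

*Proof.* Take $j=\lfloor3\varepsilon n\rfloor+1\le8\varepsilon n$ in Theorem 3.5(a). The distance between the two laws tends to zero. No number is within relative error $\varepsilon$ of both $n$ and $n+j$, so no estimator succeeds with probability $2/3$ under both. For the last statement, let $K$ be any fixed integer and note that decreasing $\varepsilon$ cannot decrease $T^*$. ∎

## 4 Counting in Logistic and Poisson Regression

It remains to find how well derivatives of the log-likelihood approximate a constant. In Poisson regression every $A^{(k)}$ equals $e^t$, so about $K$ functions of $t$ are available. In logistic regression the functions $t^iA^{(k)}(t)$ with $i\le k\le K$ span a space of dimension about $K^2/2$. This difference produces the two rates.

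### 4.1 Approximating the Constant Function

The first lemma is a consequence of an inequality of Tijdeman (1971). A proof is included in Appendix B.

**Lemma 4.1.** *Let $f$ solve $\prod_{i=1}^r(\partial_z-\lambda_i)f=0$, where $|\lambda_i|\le C_0r$. Then*
$$\max_{|z|\le2}|f|\le C_1^r\max_{[0,1]}|f|,$$
*with $C_1$ depending only on $C_0$.*

**Lemma 4.2.** *Let $b=K$ for logistic regression and $b=1$ for Poisson regression. Then $B_K\le C^{bK}$ and $e_K\ge(CK)^{-bK}$.*

*Proof.* Let $D=(1+e^t)^K$ in the logistic case and $D=1$ in the Poisson case. Let $\mathcal F_K$ consist of the functions
$$f=D^{-1}\sum_{j=0}^bp_j(s)e^{jt},\qquad\deg p_j\le K.$$
The logistic $A^{(k)}$, for $k\ge1$, is a polynomial in $\sigma$ of degree $k$ without constant term. So in both models $\mathbb R+V_K\subset\mathcal F_K$, and elements of $V_K$ have $p_0=0$. Partial derivatives map $\mathcal F_K$ into $\mathcal F_{K+1}$.

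On each axis-parallel segment across $Q$, the product $Df$ satisfies Lemma 4.1 with $r=(b+1)(K+1)$. Cauchy's estimate gives $\|\nabla f\|_\infty\le C^{bK}\|f\|_\infty$. Thus $|f|\ge\|f\|_\infty/2$ on a subcube of side $C^{-bK}$, and
$$\|f\|_\infty^2\le C^{bK}\int_Q\chi f^2.$$
Applying these two inequalities to $f$ and its partial derivatives gives $B_K\le C^{bK}$.

Now take $v\in V_K$. Restrict to an edge of $Q$, with coordinate $z\in[0,1]$, along which $t$ has slope $\gamma\ne0$. There
$$g(z):=D\,(1-v)=1+\sum_{j=1}^b\tilde p_j(z)e^{j\gamma z},\qquad\deg\tilde p_j\le K.$$
The operator $\prod_{j=1}^b(1-\partial_z/(j\gamma))^{K+1}$ has order $r=b(K+1)$ and maps $g$ to $1$. Put $M=\max_{|z|\le1}|g|$, so that $|g^{(k)}(0)|\le k!M\le r^kM$ for $k\le r$. Then
$$1\le M\prod_{j=1}^b\Big(1+\frac r{j|\gamma|}\Big)^{K+1}\le M\Big(\frac{(Cr)^b}{b!}\Big)^{K+1}\le M(CK)^{bK}.$$
Lemma 4.1 now gives $\|1-v\|_\infty\ge(CK)^{-bK}$. Dividing by $B_K$ gives the bound on $e_K$. ∎

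The upper bound must avoid first derivatives, because in (1) these are mixed with the labels.

**Lemma 4.3.** *Let $\psi$ be either $1$ or $A'$. For large $K$ there is a function*
$$v(t)=\sum_{k=2}^K\sum_{i=0}^kc_{ik}\,t^iA^{(k)}(t)$$
*with the following bounds.*

- *Poisson: $\max_I|\psi-v|\le(C/K)^K$ and $\sum|c_{ik}|\le C$.*
- *Logistic: $\max_I|\psi-v|\le(C/K)^{K^2/4}$ and $\sum|c_{ik}|\le K^{CK^2}$.*

*Proof.* In the Poisson case $A'=A''$. For $\psi=1$, multiply $A^{(K)}(t)=e^t$ by the degree $K$ Taylor polynomial of $e^{-t}$.

In the logistic case the difficulty is the restriction $i\le k$. We remove it by approximating $t^a\psi/a!$ and then differentiating $a$ times, where $a=\lfloor K/2\rfloor$.

The functions $A^{(2)},\dots,A^{(a)}$ are polynomials in $\sigma$ of degrees $2,\dots,a$ that vanish at $\sigma=0$ and $\sigma=1$. So they span the same space as the functions $\sigma^j(1-\sigma)^{a-j}=e^{jt}(1+e^t)^{-a}$ with $0<j<a$. Consequently
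$$\mathcal R:=\operatorname{span}\Big\{\frac{t^ie^{jt}}{(1+e^t)^a}:i<a,\ 0<j<a\Big\}=\operatorname{span}\{t^iA^{(k)}:i<a,\ 2\le k\le a\}.$$
The $a$-th derivative of $t^iA^{(k)}$ is a combination of the terms $t^{i-\ell}A^{(k+a-\ell)}$ with $\ell\le i$. All of these are allowed in $v$.

Let $\omega(z)=\prod_{j=1}^{a-1}(z-j)^a$, which has degree $r=a(a-1)$. Let $H(\zeta,t)$ be the polynomial in $\zeta$ of degree less than $r$ that interpolates $e^{\zeta t}$ at the zeros of $\omega$, with multiplicity. Hermite's formulas are
$$H(\zeta,t)=\frac1{2\pi\mathrm i}\oint\frac{\omega(z)-\omega(\zeta)}{(z-\zeta)\,\omega(z)}e^{zt}dz,\qquad e^{\zeta t}-H(\zeta,t)=\frac1{2\pi\mathrm i}\oint\frac{\omega(\zeta)}{\omega(z)}\frac{e^{zt}}{z-\zeta}dz.$$
Take $|\zeta|\le a+1$. In the first formula, integrate over the circles $|z-j|=1/2$. This shows that $H(\zeta,\cdot)$ is a combination of the $t^ie^{jt}$ with $i<a$ and $0<j<a$, with coefficients at most $(Ca)^r$. In the second, integrate over $|z|=a^2$. For complex $t$ within distance $1$ of $I$ this gives
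$$|e^{\zeta t}-H(\zeta,t)|\le C\Big(\frac{2a}{a^2-a}\Big)^re^{Ca^2}\le(C/a)^r.\tag{4}$$

Write $(1+e^t)^a\psi(t)=\sum_{j=0}^a\beta_je^{jt}$, where $\sum|\beta_j|\le2^a$. Define
$$f(t)=\frac1{(1+e^t)^a}\sum_{j=0}^a\frac{\beta_j}{a!}\,\partial_\zeta^aH(j,t)\ \in\mathcal R.$$
The $a$-th Taylor coefficient of $e^{\zeta t}$ at $\zeta=j$ is $t^ae^{jt}/a!$. Also $|1+e^t|\ge1$ when $|\operatorname{Im}t|\le1$. So (4) and Cauchy's estimate in $\zeta$ give $|t^a\psi/a!-f|\le(C/a)^r$ within distance $1$ of $I$. Differentiating $a$ times and using Cauchy's estimate in $t$, we get on $I$
$$\Big|\psi+\sum_{i=1}^a\binom ai\frac{t^i}{i!}\psi^{(i)}-f^{(a)}\Big|\le a!\,(C/a)^r\le(C/K)^{K^2/4}.$$
The sum vanishes when $\psi=1$. When $\psi=A'$ it consists of allowed terms $t^iA^{(i+1)}$. Let $v$ be $f^{(a)}$ minus this sum.

It remains to bound the coefficients. As polynomials in $\sigma$, the $A^{(k)}$ have integer coefficients of size at most $K^{CK}$. Passing between the two descriptions of $\mathcal R$ means solving a triangular integer system of size less than $K$ with non-zero diagonal. By Cramer's rule this costs a factor $K^{CK^2}$. The differentiation costs a further $K^{CK}$. ∎

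### 4.2 The Number of Samples

**Theorem 4.4.** *Let $\varepsilon\to0$ with $\varepsilon\ge1/(5n)$, and put $\lambda=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For Poisson regression,*
$$\frac{\log T^*(n,\varepsilon)}{\log n}=(1+o(1))\,\lambda.$$
*For logistic regression,*
$$(\sqrt2-o(1))\sqrt\lambda\ \le\ \frac{\log T^*(n,\varepsilon)}{\log n}\ \le\ (2\sqrt2+o(1))\sqrt\lambda.$$
*With the number of samples in the upper bounds, the following holds with probability $1-o(1)$ for any regular data set. Every fit has total weight within $\varepsilon N$ of $N$, and weighted label total within $\varepsilon N$ of $\sum_iy_i$.*

*Proof.* For the lower bounds, take $K=\lfloor(1-\eta)\lambda\rfloor$ in the Poisson case and $K=\lfloor(1-\eta)\sqrt{2\lambda}\rfloor$ in the logistic case. With $b$ as in Lemma 4.2,
$$bK\log K\le(1-\eta+o(1))\log(1/\varepsilon),\qquad bK=o(\log(1/\varepsilon)).$$
So $\varepsilon B_K^C/e_K\le\varepsilon^{\eta-o(1)}\to0$, and Corollary 3.6 applies.

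For the upper bounds, take $K=\lceil(1+\eta)\lambda\rceil$ and $K=\lceil(1+\eta)\sqrt{8\lambda}\rceil$ respectively, and let $T=\lceil n^{(1+\eta)K}\rceil$. The hypotheses of Theorem 3.2 hold. The approximants in Lemma 4.3 have error $o(\varepsilon)$ and coefficient sum at most $n^C$.

Given a fit, let $\nu$ be the weighted measure of its covariates minus the un-normalised empirical measure of the true covariates. Then $|\nu|(Q)\le W$. For $i\le k$, the function $t^i$ is a combination of the $x^\alpha$ with $|\alpha|=k$, with coefficient sum at most $C^K$. By (1) and Theorem 3.2, for $\psi\in\{1,A'\}$,
$$\Big|\int\psi(t)\,d\nu\Big|\le W\max_I|\psi-v|+\Big|\int v(t)\,d\nu\Big|\le W\big(o(\varepsilon)+n^{C-\eta K/3}\big)=o(\varepsilon W).$$
For $\psi=1$ this says $|\sum w_m-N|=o(\varepsilon)(N+\sum w_m)$. Hence $W\le3N$, and the count is accurate.

The derivative of $\log\pi_{w,\mathbf Z}-\log\pi_{\mathbf X}$ in the intercept is the difference of the label totals minus $\int A'(t)\,d\nu$. Theorem 3.2 and the case $\psi=A'$ therefore give the claim about labels.

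Finally, the bounds on $W$, $\|p\|$ and $G-p$ from the proof of Theorem 3.2 show that $J$ is bounded below on this event. The adversary can thus obtain a fit by minimising $J$ to within $1/T$. Letting $\eta\to0$ completes the proof. ∎

Taking $\varepsilon=1/(5n)$ gives the rates stated in the introduction. At that accuracy the logistic attack also returns the exact number of positive cases.

The last result turns from the size of the data set to the presence of an individual.

**Corollary 4.5.** *An adversary knows $n$, $\theta_0$, $\rho\in\mathcal D$ and a fixed record $\mathbf x^*$. It receives $T$ samples from either $\pi_{\mathbf X}$ or $\pi_{\mathbf X\cup\{\mathbf x^*\}}$, where $\mathbf X$ consists of $n$ unseen random records. The total variation distance between the two cases behaves as follows.*

| Model | Scale $\Lambda$ | Tends to $0$ if | Tends to $1$ if |
|---|---|---|---|
| Logistic | $\log^{3/2}n/\sqrt{\log\log n}$ | $\log T\le(1-\eta)\Lambda$ | $\log T\ge(2\sqrt2+\eta)\Lambda$ |
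| Poisson | $\log^2n/\log\log n$ | $\log T\le(\frac12-\eta)\Lambda$ | $\log T\ge(1+\eta)\Lambda$ |

*Proof.* For the first regime, take $K=\lfloor(1-\eta/2)\Lambda/\log n\rfloor$ in the logistic case and $K=\lfloor(\frac12-\frac\eta2)\Lambda/\log n\rfloor$ in the Poisson case. Lemma 4.2 gives $B_K^C/e_K=o(\sqrt n)$. Apply Theorem 3.5(b) with $\eta/4$ in place of $\eta$.

In the second regime, discard surplus samples. Both data sets are regular with probability $1-o(1)$, so Theorem 4.4 recovers their sizes exactly. ∎

**Knowing the target record and the data distribution saves at most a constant factor in $\log T$ over simply counting the records.**

## 5 Conclusion and Future Directions

The exact posterior of a logistic or Poisson regression determines the size of the training set, but polynomially many samples from it do not. The cost of counting is set by how quickly derivatives of the log-likelihood approximate a constant. Score matching attains the optimal exponent for Poisson regression, and is within a factor of two of it for logistic regression.

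The logistic constant, between $\sqrt2$ and $2\sqrt2$, is not determined here. The gap arises because the available functions $t^iA^{(k)}$ are indexed by a triangle. Lemma 4.3 uses a square inside that triangle, and Lemma 4.2 uses a square around it.

The results are asymptotic, with $d$ fixed and the covariates continuously distributed. They concern the number of samples and not the running time of the optimisation. They also do not protect the rough size of a data set, since $e_K$ can be numerically small at low order, as Example 3.3 shows. Growing dimension and non-canonical links such as the probit are natural next cases.

## A Proof of Lemma 3.4

Write $B=B_K$. We may assume $k\ge2$.

**Shifts with first coordinate zero.** Let $\Delta=(0,\Delta')$. Let $M_i$ be the Jacobian of $s\mapsto(y_is,\varphi(s))$ at $s_i$, and put
$$\Gamma=\frac1k\sum_{i=1}^k\chi(s_i)M_iM_i^\top.$$
At the vector representing $(a,f)\in\mathbb R^d\times V_K$, the quadratic form of $\mathbb E\Gamma$ is
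$$\tfrac12\|f\|_\chi^2+\tfrac12\|f+\langle a,s\rangle\|_\chi^2\ge c_0\big(|a|^2+\|f\|_\chi^2\big),$$
where $c_0>0$ depends only on $d$.

Let $\zeta\in[0,1]$ be a fixed smooth function of $\|\Gamma-\mathbb E\Gamma\|_{\mathrm{HS}}$. Choose it equal to $1$ when this norm is at most $c_0/4$, and to $0$ when it is at least $c_0/2$. Chebyshev's inequality gives $\mathbb P(\zeta\ne1)\le B^C/k$. Set
$$Y=\zeta\,\Gamma^{-1}\Delta',\qquad v_i=\frac1k\chi(s_i)M_i^\top Y.$$
Then $\sum_iM_iv_i=\zeta\Delta'$, $|Y|\le C|\Delta|$ and $|\nabla_{s_i}Y|\le B^C|\Delta|/k$.

Let $g$ be smooth with $|g|\le1$. The covariates are uniform and $\chi$ vanishes on $\partial Q$. Integration by parts in $s_1,\dots,s_k$ gives
$$\frac d{d\tau}\mathbb E\big[\zeta\,g(S_k+\tau\Delta)\big]=-\mathbb E\Big[g(S_k+\tau\Delta)\sum_i\operatorname{div}_{s_i}v_i\Big].$$
Taking the divergence of a matrix row by row,
$$\sum_i\operatorname{div}_{s_i}v_i=\Big\langle\frac1k\sum_i\operatorname{div}_{s_i}(\chi M_i),\,Y\Big\rangle+\frac1k\sum_i\chi(s_i)\operatorname{Tr}(M_i^\top\nabla_{s_i}Y).$$
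The vectors $\operatorname{div}_{s_i}(\chi M_i)$ are independent, centred and bounded by $B^C$. So the first term has expected modulus at most $B^C|\Delta|/\sqrt k$. The second is at most $B^C|\Delta|/k$. Integrating over $\tau\in[0,1]$ and removing $\zeta$ proves the bound for these shifts.

**The shift $(1,0,0)$.** For $y\in\{0,1\}$ let $S^{(y)}=S_{k-1}+\Phi(s_k,y)$. Given the total number of labels equal to one, $S^{(0)}$ and $S^{(1)}$ have the same law. Their distance is therefore at most the distance between a $\mathrm{Binomial}(k-1,1/2)$ variable and its shift by one, which is $O(k^{-1/2})$. The law of $S_k$ is their equal mixture, so it is within $O(k^{-1/2})$ of both.

Given $s_k$, the variables $S^{(0)}+(1,0,0)$ and $S^{(1)}$ are translates of $S_{k-1}$ that differ by $(0,s_k,0)$. By the first case, they are within $B^C/\sqrt k$. Hence $\mathrm{TV}(S_k,S_k+(1,0,0))\le B^C/\sqrt k$.

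A general $\Delta$ is the sum of one shift with first coordinate zero and at most $|\Delta|$ shifts $\pm(1,0,0)$. The triangle inequality finishes the proof. ∎

## B Proof of Lemma 4.1

Write $M(\varrho)=\max_{|z|\le\varrho}|f|$ and $L=C_0r$. Let $E_i(z)$ be the divided difference of $\lambda\mapsto e^{\lambda z}$ at $\lambda_1,\dots,\lambda_{i+1}$. The Hermite–Genocchi formula gives $|E_i(z)|\le|z|^ie^{L|z|}/i!$.

Apply Newton's interpolation formula to the translation operator $e^{z\partial}$ on the solution space of the equation. This yields
$$f(z)=\sum_{i=0}^{r-1}\Big(\prod_{j\le i}(\partial-\lambda_j)f\Big)(0)\;E_i(z).$$
By Cauchy's estimates, the $i$-th coefficient has modulus at most
$$\sum_{k\le i}\binom ikL^{i-k}k!\,M(1)\le i!\,e^LM(1).$$
Hence $M(3)\le r3^re^{4L}M(1)\le C_2^rM(2)$, with $C_2$ depending only on $C_0$.

The two-constants theorem on $\{|z|<3\}\setminus[0,1]$ gives an absolute constant $\alpha\in(0,1)$ such that
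$$M(2)\le\Big(\max_{[0,1]}|f|\Big)^\alpha M(3)^{1-\alpha}.$$
Substituting the bound on $M(3)$ and rearranging proves the lemma. ∎
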